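\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\n}{^{(n)}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pt}{\widetilde{\mathrm{P}}}
\newcommand{\Et}{\widetilde{\mathrm{E}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\db}{\mathbf{d}}
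\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\thetab}{{\boldsymbol\theta}}
\newcommand{\taub}{{\boldsymbol\tau}}
\newcommand{\nub}{{\boldsymbol\nu}}
\newcommand{\mub}{{\boldsymbol\mu}}
\newcommand{\deltab}{{\boldsymbol\delta}}
\newcommand{\Thetab}{{\boldsymbol\Theta}}
\newcommand{\Deltab}{{\boldsymbol\Delta}}
\newcommand{\Gamb}{{\boldsymbol\Gamma}}
\newcommand{\Sigb}{{\boldsymbol\Sigma}}
\newcommand{\Omegab}{{\boldsymbol\Omega}}
\newcommand{\Umb}{{\boldsymbol\Upsilon}}
\newcommand{\Pib}{{\boldsymbol\Pi}}
\newcommand{\thU}{\hat\thetab_{\mathrm{U}}}
\newcommand{\thC}{\hat\thetab_{\mathrm{C}}}
\newcommand{\thP}{\hat\thetab_{\mathrm{PTE}}}
\newcommand{\muV}{\mub_{\mathrm{PTE}}^{\mathrm{Vic}}}
\newcommand{\GamV}{\Gamb_{\mathrm{PTE}}^{\mathrm{Vic}}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Limit Theorem for\\[1mm]
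Preliminary Test Estimators in ULAN Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent {\it Abstract:} A preliminary test estimator lets a test choose
between a constrained and an unconstrained estimator. Paindaveine,
Rasoafaraniaina and Verdebout found that, in uniformly locally asymptotically
normal (ULAN) models, its limiting law near the constraint is normal
conditionally on the vector on which the test is based. We derive this theorem
from one Gaussian integral and the basic properties of weak convergence. The
proof does without the joint law of the two estimators, contiguity, Le Cam's
lemmas and the conditioning formula for singular normal vectors. We also settle
the meaning of the conditioning. The theorem holds in the joint weak limit, and
it holds pointwise when one conditions on shrinking neighborhoods. A bivariate
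example shows that it is false in general if one conditions on an exact value
before passing to the limit.

\vspace{9pt}
\noindent {\it Key words and phrases:} Change of measure, Conditional limit
laws, LAN models, Preliminary test estimation.
\end{quotation}

\section{Introduction}

The study of estimators selected by a test began with \cite{Ban44}. Suppose
that a parameter $\thetab$ ranges over an open set $\Thetab\subset\R^p$ and is
believed, without certainty, to lie in a subset $\Thetab_0$. Given an
\emph{unconstrained} estimator $\thU$, a \emph{constrained} estimator $\thC$
and a test $\phi_n$ of $\mathcal H_0:\thetab\in\Thetab_0$, the
\emph{preliminary test estimator} (PTE) is
\begin{equation}\label{pte}
\thP:=\mathbb I[\phi_n=1]\,\thU+\mathbb I[\phi_n=0]\,\thC ,
\end{equation}
where $\mathbb I$ denotes an indicator and $\phi_n=1$ means rejection.

\cite{Sen79} studied the large-sample behavior of \eqref{pte} for maximum
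likelihood estimators. Still for likelihood estimators, \cite{Hj93} and
\cite{HC03} treated general data-driven compromises between models under local
alternatives. Their limit is a normal variable plus a nonlinear function of an
independent normal vector; see \cite{CH26} for a survey and \cite{Sa06} for a
monograph on PTEs. \cite{PRV19}, hereafter PRV, covered arbitrary ULAN models
and arbitrary estimators with Bahadur-type representations, and \cite{PRV22}
went on to several preliminary tests. Our references to PRV are to the 2019
arXiv version.

The main result of PRV, their Theorem~2, gives the limiting law of $\thP$ near
$\Thetab_0$, conditionally on the vector $\Db\n$ whose squared norm is the test
statistic. Their proof stacks both estimators, $\Db\n$ and the log-likelihood
ratio into a $(3p+1)$-vector and computes its sixteen covariance blocks. It
moves to local alternatives by contiguity and Le Cam's third lemma, conditions
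the pair of estimators on a singular normal vector by means of generalized
inverses, and finally recombines the pair.

Our aim is to give a simpler proof under the same assumptions. It rests on three
observations. First, up to negligible terms, the PTE is a single asymptotically
normal vector multiplied by a matrix that depends on $\Db\n$ only, so the two
estimators need not be studied jointly. Second, the condition that makes the
test statistic asymptotically chi-square forces the limiting covariance matrix
of $\Db\n$ to be a projection, so there is nothing to invert. Third, a single
characteristic function, computed in the null limit with the likelihood ratio as
a weight, does three jobs. Its value at the origin replaces contiguity, its
linear term gives the shift under local alternatives, and its factorization
gives the conditional law.

The individual devices are classical. The portmanteau inequality by which we
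change the measure comes from the proof of Theorem~6.6 in \cite{vdV98}.
Splitting off a residual that is independent of the test statistic is ordinary
Gaussian regression; it underlies the representation of \cite{HC03} and is
applied to pre-tests by \cite{SV26}. What we contribute is their combination
into a shorter argument, together with a precise form of the statement.

Some precision is indeed needed, because weak convergence does not carry over to
conditional distributions. PRV word their theorem as conditional on
$\Db\n=\Db$, and both their proof and their applications of it concern the
conditional law in the joint weak limit. We prove that statement in full, and we
add a pointwise version for shrinking neighborhoods. We do not prove convergence
of the exact finite-$n$ conditional laws: we show that it can fail under the
assumptions of the theorem.

Section~2 lists the assumptions and Section~3 states the results. Section~4
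specializes them to efficient estimators and gives the counterexample. Proofs
are deferred to an appendix.

\section{ULAN models and Preliminary Test Estimators}

Consider a sequence of models $\{\Pro\n_\thetab:\thetab\in\Thetab\}$. A
likelihood ratio $\mathrm{dP}'/\mathrm{dP}$ will mean the density of the part of
$\Pro'$ that is absolutely continuous with respect to $\Pro$. The ULAN property
provides an expansion of log-likelihood ratios about centers that may move with
$n$. As in the proof of PRV, only the case of a fixed center is used, so we
assume no more.

\medskip
\noindent{\bf Assumption A.} There are invertible non-random $p\times p$
matrices $\nub_n\to\zero$ such that, for each $\thetab\in\Thetab$ and each
bounded sequence $(\taub_n)$ with $\thetab+\nub_n\taub_n\in\Thetab$,
\[
\log\frac{\mathrm{dP}\n_{\thetab+\nub_n\taub_n}}{\mathrm{dP}\n_\thetab}
=\taub_n'\Deltab\n_\thetab-\tfrac12\taub_n'\Gamb_\thetab\taub_n+o_\Pro(1)
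\]
and $\Deltab\n_\thetab$ converges weakly to $\mathcal N(\zero,\Gamb_\thetab)$,
both under $\Pro\n_\thetab$.
\medskip

The constraint is $\Thetab_0=(\thetab_0+\mathcal M(\Umb))\cap\Thetab$, where
$\mathcal M(\cdot)$ denotes the column space and $\Umb$ is a $p\times r$ matrix
of rank $r<p$. We fix a level $\alpha\in[0,1]$ and write $c\in[0,\infty]$ for
the $(1-\alpha)$-quantile of the $\chi^2_{p-r}$ distribution. The conditions of
PRV on the estimators and on the test are the following.

\medskip
\noindent{\bf Assumption B.} There are random $p$-vectors $\Sv\n_\thetab$ such
that, under $\Pro\n_\thetab$, the pair $(\Sv\n_\thetab,\Deltab\n_\thetab)$
converges weakly to a centered, jointly normal pair $(\Sv,\Deltab)$ with
$\Var[\Sv]=\Sigb_\thetab$ and $\Cov[\Sv,\Deltab]=\Omegab_\thetab$. Moreover, for
some matrices $\Ab_\thetab$, $\Bb_\thetab$ and $\Cb_\thetab$, of sizes
$p\times p$, $r\times p$ and $p\times p$,
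\begin{itemize}
\item[(i)] $\nub_n^{-1}(\thU-\thetab)=\Ab_\thetab\Sv\n_\thetab+o_\Pro(1)$ under
$\Pro\n_\thetab$ if $\thetab\in\Thetab$;
\item[(ii)] $\nub_n^{-1}(\thC-\thetab)=\Umb\Bb_\thetab\Sv\n_\thetab+o_\Pro(1)$
under $\Pro\n_\thetab$ if $\thetab\in\Thetab_0$;
\item[(iii)] $\phi_n=\mathbb I[\|\Db\n\|^2>c]$ for a statistic $\Db\n$. If
$\thetab\in\Thetab_0$, then $\Db\n=\Cb_\thetab\Sv\n_\thetab+o_\Pro(1)$ under
$\Pro\n_\thetab$, with $\mathrm{tr}[\Cb_\thetab'\Cb_\thetab\Sigb_\thetab]=p-r$
and
\begin{equation}\label{chisq}
\Sigb_\thetab\Cb_\thetab'\Cb_\thetab\Sigb_\thetab\Cb_\thetab'\Cb_\thetab
\Sigb_\thetab=\Sigb_\thetab\Cb_\thetab'\Cb_\thetab\Sigb_\thetab .
\end{equation}
If $\thetab\notin\Thetab_0$, then $\Pro\n_\thetab[\phi_n=1]\to1$.
\end{itemize}

Normal distributions are allowed to be singular throughout, and
$\Omegab_\thetab$ need not be symmetric.

\section{Asymptotic results}

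We first dispose of a fixed parameter value outside the constraint. The
following is Theorem~1 of PRV, without their condition $\thC=O_\Pro(1)$.

\begin{theorem}\label{away}
Under Assumptions A and B, if $\thetab\notin\Thetab_0$, then
$\nub_n^{-1}(\thP-\thetab)=\nub_n^{-1}(\thU-\thetab)+o_\Pro(1)$ under
$\Pro\n_\thetab$.
\end{theorem}

The main theorem concerns parameter values in or near the constraint. Let
$\lambda(v):=\mathbb I[v\le c]$. For $\thetab\in\Thetab_0$ and $\db\in\R^p$, the
matrix
\[
\Mb_\thetab(\db):=(1-\lambda(\|\db\|^2))\,\Ab_\thetab
+\lambda(\|\db\|^2)\,\Umb\Bb_\thetab
\]
is the one that the test selects when $\Db\n=\db$. We also put
$\Kb_\thetab:=\Sigb_\thetab\Cb_\thetab'$ and
$\Pib_\thetab:=\Cb_\thetab\Sigb_\thetab\Cb_\thetab'$.

\begin{theorem}\label{main}
Under Assumptions A and B, let $\thetab_n=\thetab+\nub_n\taub_n\in\Thetab$,
where $\thetab\in\Thetab_0$ and $\taub_n\to\taub$, and write
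$\Zb\n:=\nub_n^{-1}(\thP-\thetab_n)$. Then, under $\Pro\n_{\thetab_n}$, the pair
$(\Zb\n,\Db\n)$ converges weakly to $(\Zb,\Db)$, where
\begin{equation}\label{rep}
\Zb=\Mb_\thetab(\Db)(\Kb_\thetab\Db+\Rb)-\taub
\end{equation}
and where $\Db$ and $\Rb$ are independent, with
\begin{equation}\label{laws}
\Db\sim\mathcal N(\Cb_\thetab\Omegab_\thetab\taub,\Pib_\thetab),\qquad
\Rb\sim\mathcal N\big((\Ib_p-\Kb_\thetab\Cb_\thetab)\Omegab_\thetab\taub,\,
\Sigb_\thetab-\Kb_\thetab\Kb_\thetab'\big).
\end{equation}
In particular, given $\Db=\db$, the limit $\Zb$ is normal with mean vector
\begin{equation}\label{mean}
\muV(\db)=(\Mb_\thetab(\db)\Omegab_\thetab-\Ib_p)\taub
+\Mb_\thetab(\db)\Sigb_\thetab\Cb_\thetab'
(\Cb_\thetab\Sigb_\thetab\Cb_\thetab')^-(\db-\Cb_\thetab\Omegab_\thetab\taub)
\end{equation}
and covariance matrix
\begin{equation}\label{cov}
\GamV(\db)=\Mb_\thetab(\db)(\Sigb_\thetab-\Lb_\thetab)\Mb_\thetab(\db)',
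\end{equation}
where $\Lb_\thetab:=\Sigb_\thetab\Cb_\thetab'
(\Cb_\thetab\Sigb_\thetab\Cb_\thetab')^-\Cb_\thetab\Sigb_\thetab$ and
$(\cdot)^-$ is the Moore--Penrose inverse.
\end{theorem}

Since $\Mb_\thetab(\db)$ equals $\Ab_\thetab$ when $\lambda(\|\db\|^2)=0$ and
$\Umb\Bb_\thetab$ when $\lambda(\|\db\|^2)=1$, formulas \eqref{mean} and
\eqref{cov} are exactly those of Theorem~2 in PRV. We have kept the
Moore--Penrose inverse only to make this visible: the proof shows that the
factor $(\Cb_\thetab\Sigb_\thetab\Cb_\thetab')^-$ can be deleted wherever it
occurs. The unconditional limiting law of $\Zb\n$ is the mixture of the laws
$\mathcal N(\muV(\db),\GamV(\db))$ over the distribution of $\Db$, and this is
the law from which PRV compute asymptotic mean square errors.

Theorem~\ref{main} also yields a statement in which the conditioning is done at
finite~$n$. It holds at every point of $\mathcal M(\Pib_\thetab)$, which is the
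support of $\Db$. Let
\[
U_\varepsilon(\db):=\big\{\xb\in\R^p:\ \|\xb-\db\|<\varepsilon,\
\lambda(\|\xb\|^2)=\lambda(\|\db\|^2)\big\}
\]
be the set of values near $\db$ that lead to the same decision as $\db$. Unless
$\|\db\|^2=c$, this is simply a ball for small $\varepsilon$.

\begin{proposition}\label{window}
In the setting of Theorem~\ref{main}, let $\alpha<1$ and
$\db\in\mathcal M(\Pib_\thetab)$. Then, for every bounded continuous
$f:\R^p\to\R$,
\begin{equation}\label{win}
\lim_{\varepsilon\downarrow0}\ \lim_{n\to\infty}
\E\n_{\thetab_n}\big[f(\Zb\n)\,\big|\,\Db\n\in U_\varepsilon(\db)\big]
=\int f\,\mathrm d\mathcal N\big(\muV(\db),\GamV(\db)\big).
\end{equation}
\end{proposition}

The conditional expectation in \eqref{win} is an average over
$U_\varepsilon(\db)$ of the function
$h_n(\xb):=\E\n_{\thetab_n}[f(\Zb\n)\,|\,\Db\n=\xb]$. Hence $h_n(\db)$ itself
converges to the right-hand side of \eqref{win} as soon as
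\[
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\
\sup_{\xb\in U_\varepsilon(\db)}|h_n(\xb)-h_n(\db)|=0 .
\]
Section~4.2 shows that exact conditioning does require some extra hypothesis.
For general conditions under which conditional expectations converge, see
\cite{Go94} and \cite{CP05}.

\section{Two specific examples}

The first example connects \eqref{rep} with the formulas known for efficient
procedures. The second shows what Assumptions A and B cannot deliver. From here
on, we drop the subscript $\thetab$ from matrices and random vectors.

\subsection{Asymptotically efficient estimators}

Assume that $\Gamb$ is invertible, and let
$\Pb:=\Gamb^{1/2}\Umb(\Umb'\Gamb\Umb)^{-1}\Umb'\Gamb^{1/2}$ and
$\Pb^\perp:=\Ib_p-\Pb$. The efficient estimators and test considered by PRV
correspond to $\Sv\n=\Deltab\n$, so that $\Sigb=\Omegab=\Gamb$, and to
\[
\Ab=\Gamb^{-1},\qquad \Umb\Bb=\Gamb^{-1/2}\Pb\Gamb^{-1/2},\qquad
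\Cb=\Pb^\perp\Gamb^{-1/2}.
\]
Then $\Kb=\Gamb^{1/2}\Pb^\perp$ and
$\Mb(\db)=\Gamb^{-1/2}\{\Pb+(1-\lambda(\|\db\|^2))\Pb^\perp\}\Gamb^{-1/2}$. With
$\deltab:=\Pb^\perp\Gamb^{1/2}\taub$ and
$\Nb:=\Gamb^{-1/2}\Rb-\Pb\Gamb^{1/2}\taub$, formulas \eqref{rep} and
\eqref{laws} become
\[
\Gamb^{1/2}\Zb=\Nb+(1-\lambda(\|\Db\|^2))\Db-\deltab ,
\]
where $\Nb\sim\mathcal N(\zero,\Pb)$ and $\Db\sim\mathcal N(\deltab,\Pb^\perp)$
are independent. This recovers equations (3.10)--(3.11) of PRV, in the additive
form of \cite{HC03}. For general estimators the normal term in \eqref{rep} is
$\Mb(\Db)\Rb$, whose covariance matrix may depend on the outcome of the test.

\subsection{Exact conditioning in a Gaussian location model}

Let $\Xb_1,\ldots,\Xb_n$ be independent $\mathcal N(\thetab,\Ib_2)$ vectors with
average $\bar\Xb=(\bar X_1,\bar X_2)'$, and let $\Thetab=\R^2$ and
$\Thetab_0=\mathcal M(\Umb)$, with $\Umb=(1,0)'$. This model is ULAN, with
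$\nub_n=n^{-1/2}\Ib_2$, $\Deltab\n=\sqrt n(\bar\Xb-\thetab)$ and $\Gamb=\Ib_2$.
Take $\thU=\bar\Xb$ and $\thC=(\bar X_1,0)'$, and write $T_j:=\sqrt n\bar X_j$.
We use the familiar device of storing one variable in the remote digits of
another: with $\Phi$ the standard normal distribution function, let
\[
\Db\n:=(0,V_n)',\qquad V_n:=\frac{\lfloor nT_2\rfloor+\Phi(T_1)}{n}.
\]
Since $|V_n-T_2|\le1/n$, Assumption~B holds with $\Sv\n=\Deltab\n$,
$\Ab=\Ib_2$, $\Bb=(1,0)$ and $\Cb=\mathrm{diag}(0,1)$.

Now take $\thetab_n=\thetab=\zero$. By \eqref{mean} and \eqref{cov}, the first
coordinate of $\Zb$ is standard normal given $\Db=\db$, for every $\db$. The
first coordinate of $\Zb\n$, however, is
\[
T_1=\Phi^{-1}\big(nV_n-\lfloor nV_n\rfloor\big),
\]
a function of $\Db\n$. Moreover, $V_n$ has a positive density on $\R$, because
$\Phi(T_1)$ is uniform and independent of $T_2$. Hence, whichever versions are
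chosen, for Lebesgue-almost every $v$ the conditional law of $T_1$ given
$\Db\n=(0,v)'$ is a point mass for all $n$. Point masses cannot converge weakly
to $\mathcal N(0,1)$. Thus Assumptions A and B do not imply that the exact
conditional laws of $\Zb\n$ given $\Db\n=\db$ converge to
$\mathcal N(\muV(\db),\GamV(\db))$.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\Rightarrow$ for weak convergence and use two of its basic properties
\citep[Lemma~2.2 and Theorems~2.3 and~2.7]{vdV98}.
\begin{itemize}
\item[(a)] \emph{Continuous mapping and Slutsky.} If $\Xb_n\Rightarrow\Xb$ and
the measurable map $g$ is almost surely continuous at $\Xb$, then
$g(\Xb_n)+o_\Pro(1)\Rightarrow g(\Xb)$.
\item[(b)] \emph{Portmanteau.} $\Xb_n\Rightarrow\Xb$ if and only if
$\liminf_n\E[f(\Xb_n)]\ge\E[f(\Xb)]$ for every continuous $f\ge0$.
\end{itemize}
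We also use the Gaussian integral: for a centered bivariate normal pair $(X,Y)$,
\begin{equation}\label{gauss}
\E\big[e^{X-\Var[X]/2}\,e^{iY}\big]=e^{\,i\,\Cov[Y,X]-\Var[Y]/2}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{away}]
The vector $\nub_n^{-1}(\thP-\thU)$ vanishes on the event $\{\phi_n=1\}$, whose
probability tends to one.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Let the centered normal pair $(\Sv,\Deltab)$ of Assumption~B be defined under a
probability measure $\Pro$, and set
\[
\Db:=\Cb\Sv,\qquad \Rb:=\Sv-\Kb\Db,\qquad \Zb:=\Mb(\Db)\Sv-\taub,\qquad
W:=e^{\taub'\Deltab-\taub'\Gamb\taub/2},
\]
so that \eqref{rep} holds by definition. Multiplying \eqref{chisq} by $\Cb$ on
the left and by $\Cb'$ on the right gives $\Pib^3=\Pib^2$. The symmetric matrix
$\Pib=\Var[\Db]$ is therefore a projection, of rank $\mathrm{tr}[\Pib]=p-r$.
Thus $\|\Db\|^2\sim\chi^2_{p-r}$, and $\Pib\Db=\Db$ almost surely. As
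$\Kb=\Cov[\Sv,\Db]$, it follows that $\Kb\Pib=\Kb$, whence
$\Cov[\Rb,\Db]=\zero$ and $\Var[\Rb]=\Cov[\Rb,\Sv]=\Sigb-\Kb\Kb'$.

Taking $X=\taub'\Deltab$ and $Y=\ub'\Db+\vb'\Rb$ in \eqref{gauss}, we obtain,
for all $\ub,\vb\in\R^p$,
\begin{equation}\label{key}
\E\big[We^{i\ub'\Db+i\vb'\Rb}\big]
=e^{\,i\ub'\Cb\Omegab\taub-\ub'\Pib\ub/2}\;
e^{\,i\vb'(\Ib_p-\Kb\Cb)\Omegab\taub-\vb'(\Sigb-\Kb\Kb')\vb/2}.
\end{equation}
So $\mathrm d\Pt:=W\,\mathrm{dP}$ is a probability measure (take
$\ub=\vb=\zero$), under which $\Db$ and $\Rb$ are independent with the laws
\eqref{laws}. Under $\Pt$, the law of $\Zb$ given $\Db=\db$ is then that of the
normal vector $\Mb(\db)(\Kb\db+\Rb)-\taub$. Its mean and covariance matrix are
\eqref{mean} and \eqref{cov}, because $\Kb\Pib^-=\Kb\Pib=\Kb$.

It remains to prove the convergence. Let
$W_n:=\mathrm{dP}\n_{\thetab_n}/\mathrm{dP}\n_\thetab$. Under $\Pro\n_\thetab$,
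Assumptions A and B give $(\Sv\n,\Db\n,W_n)\Rightarrow(\Sv,\Db,W)$ and, since
$\lambda$ takes only the values $0$ and $1$,
\[
\Zb\n=\Mb(\Db\n)\Sv\n-\taub+o_\Pro(1).
\]
The map $\Mb$ is continuous off the sphere $\|\db\|^2=c$, and
$\Pro[\|\Db\|^2=c]=0$. By~(a), $(\Zb\n,\Db\n,W_n)\Rightarrow(\Zb,\Db,W)$ under
$\Pro\n_\thetab$. Hence, by~(b), for every continuous $f\ge0$,
\begin{align*}
\liminf_n\E\n_{\thetab_n}\big[f(\Zb\n,\Db\n)\big]
&\ge\liminf_n\E\n_\thetab\big[f(\Zb\n,\Db\n)W_n\big]\\
&\ge\E[f(\Zb,\Db)W]=\Et[f(\Zb,\Db)],
\end{align*}
where the first inequality just discards the singular part of
$\Pro\n_{\thetab_n}$. By~(b) again, the law of $(\Zb\n,\Db\n)$ under
$\Pro\n_{\thetab_n}$ converges weakly to that of $(\Zb,\Db)$ under $\Pt$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{window}]
We keep the notation above and write $U:=U_\varepsilon(\db)$. As $W>0$, the
measures $\Pro$ and $\Pt$ have the same null sets. The law of $\Db$ under $\Pt$
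is therefore equivalent to Lebesgue measure on $\mathcal M(\Pib)$. The boundary
of $U$ lies in two spheres, centered at $\db$ and at $\zero$, so
$\Pt[\Db\in\partial U]=0$. Since $c>0$, the point $t\db\in\mathcal M(\Pib)$ is
interior to $U$ for $t<1$ close to $1$, so $\Pt[\Db\in U]>0$.
Theorem~\ref{main} and (a) then yield
\[
\E\n_{\thetab_n}\big[f(\Zb\n)\,\big|\,\Db\n\in U\big]\ \to\
\Et[f(\Zb)\,|\,\Db\in U]=\Et[h(\Db)\,|\,\Db\in U],
\]
with $h(\xb):=\Et[f(\Mb(\db)(\Kb\xb+\Rb)-\taub)]$. The equality holds because
$\Mb$ is constant on $U$ and $\Rb$ is independent of $\Db$. By dominated
convergence $h$ is continuous, so the last expression tends to $h(\db)$ as
$\varepsilon\downarrow0$. This is the right-hand side of \eqref{win}.
\end{proof}

\end{document}
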